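# Optimal Tests against Randomly Placed Effects under Arbitrary Gaussian Correlation: A Single-Effect Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests of high dimensional parameters are often compared on alternatives made of $s$ randomly placed effects. With correlated coordinates, the most powerful test of such an alternative involves exponentially many terms. We show that, in the Gaussian shift model, the problem with $s$ i.i.d. effects is governed by the problem with one effect, for every dimension and covariance matrix. First, if one effect moves the null distribution by $a$ in total variation, then $s$ effects move it by $\min(1,sa)$, up to a universal constant. For sign-symmetric effects, the single-effect likelihood ratio gives a consistent test as soon as $sa\to\infty$. Secondly, suppose that $s$, the covariance and the law of the effects are known, and that this law is symmetric and finitely supported. For each fixed level and $\epsilon>0$, we give a polynomial time test whose power is within $\epsilon$ of the Neyman–Pearson power. Thirdly, consider $n\gtrsim\log^3q$ Gaussian observations in $\mathbb R^q$ with unknown covariance and symmetric effects in the natural parameter. A minimum $P$-value combination of $O(\log q)$ $L_p$-norm tests has finite sample level and needs at most $O(\log^2q)$ times as many effects as an oracle. Power is always averaged over the random effects.

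**Keywords:** High dimensional hypothesis tests; arbitrary correlation; power envelope; data-adaptive tests.

## 1 Introduction

Genetic markers, brain voxels and asset returns are numerous and strongly dependent. Zhou, Zhang, Zhou and Liu [19] proposed to test such parameters with a family of $(s_0,p)$-norms, combined through the smallest $P$-value. Their premise is that some member of the family is powerful against each alternative, without structural assumptions on the covariance. Their simulations examine this premise by placing $s$ effects on random coordinates. Their optimality theory covers bounded $s_0$ and alternatives separated in the maximum norm.

This leaves three questions for a general covariance matrix. How many effects are needed for detection? Can a feasible test attain the best possible power? Is a combination of norms competitive with that test? We answer them in the Gaussian model.

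### 1.1 General setup

Let $\Gamma$ be any $q\times q$ correlation matrix, possibly singular. We observe $Y\sim N(\Gamma\beta,\Gamma)$ and test
$$\mathbf H_0:\beta=0\qquad\text{v.s.}\qquad \mathbf H_1:\beta=\sum_{i=1}^s\theta_ie_{J_i}.\tag{1.1}$$
The sizes $\theta_i$ have law $H$, the positions $J_i$ are uniform on $\{1,\dots,q\}$, and all are independent. Sampling the positions without replacement changes any probability by at most $s^2/(2q)$.

Write $\Gamma=U^\top U$, where $U$ is $k\times q$ of rank $k$ and has unit columns $b_1,\dots,b_q$. Then $Y=U^\top x$ with $x\sim N(U\beta,I_k)$, so (1.1) is a case of the following problem.

Let $g\sim\gamma=N(0,I_k)$. Independently, let $v_1,v_2,\dots$ be i.i.d. *effects* with an arbitrary law $\nu\ne\delta_0$ on $\mathbb R^k$. Put $u_i=v_1+\dots+v_i$ and $x_i=g+u_i$, and let $P_i$ be the law of $x_i$. We test
$$\mathbf H_0:x\sim P_0\qquad\text{v.s.}\qquad\mathbf H_1:x\sim P_s.\tag{1.2}$$
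The *power envelope* $\pi_s(\alpha)$ is the largest power of a level $\alpha$ test. Set $\mathcal E(v,x)=\exp(\langle v,x\rangle-|v|^2/2)$ and
$$L(x)=\int\mathcal E(v,x)\,\nu(dv),\qquad W=L-1,\qquad a=\mathbb EW(g)_+=\mathrm{TV}(P_1,P_0).\tag{1.3}$$
Thus $L$ is the likelihood ratio for a single effect.

### 1.2 Special cases and applications

- **Means test, sparse natural parameter.** Let $X_1,\dots,X_n$ be i.i.d. $N(\mu,\Sigma)$, let $D=\mathrm{Diag}(\Sigma)$, and let $\Gamma$ be the correlation matrix. If $\Sigma^{-1}\mu=n^{-1/2}D^{-1/2}\beta$, then the marginal statistics $Y=\sqrt nD^{-1/2}\bar X$ satisfy (1.1).
- **Regression.** If $y\sim N(U\beta,I)$ for a design $U$ with unit columns, then the marginal scores $Y=U^\top y$ satisfy (1.1).
- **Means test, sparse mean.** If $X\sim N(\mu,\Sigma)$ with $\Sigma$ known and invertible, and $\mu=\sum_i\theta_ie_{J_i}$, then $\Sigma^{-1/2}X$ satisfies (1.2).
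- **Structured effects.** In (1.2) an effect may also be a cluster of voxels, a waveform or a rank one matrix.

### 1.3 Background and existing work

For $\Gamma=I_q$, Ingster [9] found the detection boundary, and Donoho and Jin [5] attained it adaptively. It was extended to correlations with polynomial decay by Hall and Jin [8], to designs with independent entries in [10], and to designs of low coherence by Arias-Castro, Candès and Plan [3]. Strong dependence has been treated in specific models, such as the Toeplitz example of [8] and the equicorrelated and grouped models of [13]. Multiple spikes in random tensors are studied in [4], and detection radii for general sets of directions in [1].

Among procedures, [7] gives a locally most powerful test for small random effects. Power sums are combined through their smallest $P$-value in [15]. Kock and Preinerstorfer [11] combine a growing number of $L_p$-norms for independent coordinates, and dominate every $L_p$-norm test in terms of consistency.

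We know of no earlier result that determines the critical number of effects up to universal constants for every $\nu$. Nor do we know one that attains the power envelope in polynomial time for every $\Gamma$.

### 1.4 Our contributions

- First, we prove that $\mathrm{TV}(P_s,P_0)\asymp\min(1,sa)$ for every $\nu$, with universal constants. The critical number of effects is therefore $1/a$. For symmetric $\nu$, the statistic $W$ attains it.
- Secondly, we attain the power envelope itself, including inside the critical window $sa\asymp1$. For known $s$ and known, symmetric, finitely supported $\nu$, a polynomial time test comes within any fixed $\epsilon$ of $\pi_s(\alpha)$.
- Thirdly, we justify the premise of [19] for Gaussian data with symmetric effects in the natural parameter. With $s_0=q$ and $O(\log q)$ values of $p$, the combined test is optimal up to a factor $O(\log^2q)$ in $s$. It uses no knowledge of $\Sigma$, $H$ or $s$, and needs only $n\gtrsim\log^3q$.

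### 1.5 Notation

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. The density of $\gamma$ is $\phi$, and $\Phi$ is the standard normal distribution function. Convex sets are taken to be closed, and $K$ is symmetric if $K=-K$. Unless stated otherwise, $c$ and $C$ are positive universal constants that may change from line to line.

### 1.6 Paper organization

Section 2 defines three tests and Section 3 states their properties. Section 4 evaluates $a$ in examples, and Section 5 discusses limitations. The appendices contain the proofs.

## 2 Methodology

### 2.1 The single-effect test

This test rejects for large $W(x)$. In (1.1) with $\theta=\pm t$ equally likely,
$$W=q^{-1}e^{-t^2/2}\sum_{j=1}^q\cosh(tY_j)-1 .$$
Markov's inequality gives $\gamma(W>\lambda a)\le1/\lambda$, so the critical value $a/\alpha$ yields level $\alpha$.

Any statistic can also be calibrated by the usual *Monte Carlo test*. Evaluate the statistic on the data and on $B$ independent draws from $P_0$, and break ties at random. Reject if the data rank among the top $\alpha(B+1)$. This test has level $\alpha$ by exchangeability.

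### 2.2 The peeling test

Let $\nu$ be symmetric with $m$ atoms. We estimate $dP_s/dP_0$ by subtracting effects one at a time, each drawn from a single-effect posterior. This is a form of sequential importance sampling [12]. Such a sampler can miss large effects that cancel each other, so a small class of *heavy* effects is enumerated separately.

**Algorithm 1.** *Input:* $x,\nu,s$ and tuning parameters $\eta,R_0,M_0,b,b',N$. *Output:* $\hat L$.

1. For a set $S$ of atoms, let $\mathbf C_S=s\int_Svv^\top d\nu$. Start with $S$ equal to the support of $\nu$. While $\max_{v\in S}v^\top\mathbf C_Sv>\eta$, delete a maximizing pair $\pm v$ from $S$. Call the deleted atoms heavy, and put $\mathbf C=\mathbf C_S$.
2. Let $\nu'$ be the law of $v_1\mathbb 1\{v_1\in S\}$, let $L'$ be its single-effect likelihood ratio, and let $\ell=\log L'$. Put $Q_z(dv)=\mathcal E(v,z)\nu'(dv)/L'(z)$.
3. Let $R$ and $w$ be the number and the sum of the heavy effects among $v_1,\dots,v_s$. Put
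$$G(z)=\mathbb E\big[\mathcal E(w,z)\,\mathbb 1\{R\le R_0,\ w^\top\mathbf Cw\le M_0\}\big].$$
4. If $\ell(x)>b/s$, or $G(x)>b$, or $x^\top\mathbf Cx-\operatorname{tr}\mathbf C>b$, return $\hat L=\infty$.
5. Otherwise generate $N$ independent paths with $z_0=x$ and $z_{i+1}=z_i-v$, where $v\sim Q_{z_i}$. Return the average of their weights
$$\Pi=G(z_s)\,\mathbb 1\{G(z_s)\le e^{b'}\}\prod_{i=0}^{s-1}L'(z_i)\,\mathbb 1\{\ell(z_i)\le b'/s\}.$$

For $s$ below a cutoff $s_*$, we take $\hat L=dP_s/dP_0$ instead, computed by enumeration.

The *peeling test* forms the two Monte Carlo tests based on $W$ and on $\hat L$. It runs each of them independently on $B$ simulated draws from $P_s$. It then applies to the data the one that rejected more often.

### 2.3 Data-adaptive combined test

Let $X_1,\dots,X_n$ be i.i.d. $N(\mu,\Sigma)$ with $n\ge3$. An orthogonal transformation of the sample gives $Z_0=\sqrt n\bar X$ and contrasts $Z_1,\dots,Z_{n-1}$. The contrasts are i.i.d. $N(0,\Sigma)$ and independent of $Z_0$. We use the single-loop combination of [15, 19], with the contrasts in place of bootstrap samples. Put
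$$r_0=\lceil90\log(2q)\rceil,\qquad\mathcal P=\{2,4,\dots,2r_0,\infty\}.$$

**Algorithm 2.** *Input:* $X_1,\dots,X_n$. *Output:* $\hat P_{\rm ad}$.

1. Let $B=\lfloor(n-1)/2\rfloor$. Let $\hat D$ be diagonal, with $\hat D_{jj}$ the average of $Z_{ij}^2$ over $i>B$.
2. For $0\le i\le B$ and $p\in\mathcal P$, let $T_p^i=\|\hat D^{-1/2}Z_i\|_p$ and $\hat P^i_p=\#\{0\le i'\le B:T_p^{i'}\ge T_p^i\}/(B+1)$.
3. Let $T^i_{\rm ad}=\min_{p\in\mathcal P}\hat P_p^i$. Return $\hat P_{\rm ad}=\#\{0\le i\le B:T^i_{\rm ad}\le T^0_{\rm ad}\}/(B+1)$.

The combined test rejects when $\hat P_{\rm ad}\le\alpha$.

## 3 Theoretical properties

### 3.1 Assumptions

Each theorem says which of these assumptions it needs. None of them restricts the correlation matrix.

- **(S)** The vectors $v_1$ and $-v_1$ have the same law.
- **(F)** The law $\nu$ has $m<\infty$ atoms.
- **(M)** The data are i.i.d. $N(\mu,\Sigma)$, where $\Sigma=D^{1/2}\Gamma D^{1/2}$ and $D$ is diagonal and positive. Moreover $\sqrt nD^{-1/2}\mu=\Gamma\beta$, with $\beta$ as in (1.1) and $H\ne\delta_0$ symmetric.

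Under (M), $a$ refers to the law of $\theta_1b_{J_1}$.

### 3.2 Theoretical properties of the single-effect test

**Theorem 3.1.** *Suppose (S) holds. For all $s\ge1$ and $\lambda\ge1$,*
$$P_s(W\le\lambda a)\le C\Big(\frac{\lambda}{sa}\Big)^{1/12}.$$
*In particular, the test that rejects when $W>a/\alpha$ has level $\alpha$ and power at least $1-C(\alpha sa)^{-1/12}$.*

The proof is in Appendix B.1 and has three steps.

**Step (i) (Sketch).** On $\{W\le-a/4\}$, adding one effect multiplies the Gaussian density by at most $1-a/4$. Hence the random walk $x_i$ leaves this set within about $1/a$ steps.

**Step (ii) (Sketch).** The walk can leave so quickly only if $W$ has curvature along it. Since $L$ is a mixture of exponentials, this curvature accumulates as effects are added.

**Step (iii) (Sketch).** The Gaussian correlation inequality carries the conclusion from starting points with $W\le -a/2$ to nearly all starting points. Symmetrization then turns curvature into power.

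The next theorem shows that no test can succeed with substantially fewer effects. It does not need symmetry.

**Theorem 3.2.** *For every dimension $k$, every law $\nu$ and every $s\ge1$,*
$$c\min(1,sa)\le\mathrm{TV}(P_s,P_0)\le\min(1,sa).$$

The upper bound is the triangle inequality, and the content is its reversal. The proof is in Appendix B.2.

### 3.3 Theoretical properties of the peeling test

We count as one operation an arithmetic step on real numbers, an evaluation of $\exp$ or $\log$, or a draw of a uniform or normal variable.

**Theorem 3.3.** *Suppose (S) and (F) hold, and let $\alpha,\epsilon\in(0,1)$. The tuning parameters can be chosen, depending only on $\alpha,\epsilon$ and $s$, so that the peeling test has level $\alpha$ and power at least*
$$\pi_s(\alpha)-\epsilon .$$
*It uses at most $(2kms)^{C(\alpha,\epsilon)}$ operations.*

The proof is in Appendix B.3. Taking $m\le2q$ and $k\le q$ gives the following.

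**Corollary 3.1.** *Consider (1.1) with $\theta=\pm t$ equally likely, and with $\Gamma$, $t$ and $s\le q$ known. For fixed $\alpha$ and $\epsilon$, there is a level $\alpha$ test with power at least $\pi_s(\alpha)-\epsilon$ whose running time is polynomial in $q$, uniformly over $\Gamma$, $t$ and $s$.*

### 3.4 Theoretical properties of the combined test

**Theorem 3.4.** *Suppose (M) holds, and let $\alpha,\epsilon\in(0,1)$.*

*(i) The combined test has level $\alpha$ for all $n\ge3$, $q$ and $\Sigma$.*

*(ii) There is a constant $C_0=C_0(\alpha,\epsilon)$ such that its power is at least $1-\epsilon$ whenever*
$$q\ge C_0,\qquad n\ge C_0\log^3q,\qquad sa\ge C_0\log^2q .$$

*(iii) Every level $\alpha$ test has power at most $\alpha+sa$, even if it uses $\Sigma$, $H$ and $s$.*

The proof is in Appendix B.4.

**Remark 3.1.** Suppose $a=q^{-\vartheta+o(1)}$ along a sequence of problems, and $n/\log^3q\to\infty$. Fix $\delta>0$. The combined test is consistent if $s\ge q^{\vartheta+\delta}$, and every test is asymptotically powerless if $s\le q^{\vartheta-\delta}$. Thus, under (M), not knowing the covariance leaves the detection boundary unchanged.

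## 4 Examples

Write $a(\Gamma,t)$ for the value of $a$ in (1.1) when $\theta=\pm t$. Let $\vartheta(r)=1/2-r$ for $0<r\le1/4$, and $\vartheta(r)=(1-\sqrt r)_+^2$ for $r>1/4$.

**Proposition 4.1.** *(i) Every correlation matrix $\Gamma$ satisfies $a(\Gamma,t)\ge a(I_q,t)$.*

*(ii) Let $\Gamma=\rho\Gamma_0+(1-\rho)I_q$, where $\Gamma_0$ is a correlation matrix and $0\le\rho\le1$. For $t=\sqrt{2r\log q}$,*
$$0\le a(\Gamma,t)-a(\Gamma_0,\sqrt\rho\,t)\le2q^{-\vartheta(r)}.$$

The proof is in Appendix B.5. By (i), independent coordinates need the most effects in (1.1), up to a universal constant.

For $\Gamma=I_q$, detection with $s=q^\delta$ effects is possible when $\vartheta(r)<\delta<1/2$ [3, Theorem 1]. Together with Theorem 3.2 and (ii) at $\rho=0$, this gives $a(I_q,t)=q^{-\vartheta(r)+o(1)}$.

Now take $q^\delta$ independent blocks of equal size, with $0<\delta<1$ and fixed correlation $\rho\in(0,1)$ inside each block. Proposition 4.1 shows that the critical number of effects is
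$$1/a=q^{\min\{\vartheta(r),\ \delta\vartheta(\rho r/\delta)\}+o(1)}.$$
The combined test attains this exponent without being told the blocks.

## 5 Summary and discussion

In Gaussian noise, the single number $a$ determines how many i.i.d. effects are needed for detection. For known, symmetric, finitely supported effects, the power envelope is attainable within any fixed $\epsilon$ in polynomial time. Under (M), a logarithmic number of $L_p$-norms reaches the detection boundary with no estimate of the correlations.

These results have several limits. They concern average power over random effects, and do not address the worst-case support. They assume Gaussian data, whereas [19] treats general $U$-statistics. Theorem 3.4 concerns a sparse natural parameter; for a sparse mean our results need $\Sigma$ to be known. We have not optimized the constants, the factor $\log^2q$ or the exponent in the running time, and we make no claim about numerical performance.

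## Appendix A: Useful lemmas

The first lemma collects published results. The other three are proved in Appendix D.

**Lemma A.1.** *Let $K$ be a convex set, $f$ a convex function and $b$ a unit vector.*

*(a) (Prékopa [17], Anderson [2]) The functions $u\mapsto\gamma(K-u)$, $z\mapsto\gamma(f\le z)$ and $y\mapsto\mathbb P(g\in K\mid\langle b,g\rangle=y)$ are log-concave. If $K$ is symmetric, the first and third are even, and hence nonincreasing along rays from $0$.*

*(b) (Ehrhard [6]) The functions $u\mapsto\Phi^{-1}(\gamma(K-u))$ and $z\mapsto\Phi^{-1}(\gamma(f\le z))$ are concave.*

*(c) (Royen [18]) Symmetric convex sets satisfy $\gamma(K\cap K')\ge\gamma(K)\gamma(K')$.*

*(d) (Lévy and Kanter [14, Propositions 2.3 and 2.7]) Let $K$ be a symmetric convex neighborhood of $0$. Let $S_i$ be the partial sums of independent symmetric vectors $\xi_1,\dots,\xi_N$. Then*
$$\mathbb P(S_i\notin K\text{ for some }i\le N)\le2\,\mathbb P(S_N\notin K),$$
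$$\sup_z\mathbb P(S_N\in z+K)\le\tfrac32\Big(1+\sum_i\mathbb P(\xi_i\notin K)\Big)^{-1/2}.$$

For a finite symmetric measure $\mu$, put $W_\mu=\int(\mathcal E(v,\cdot)-1)\mu(dv)$ and $a(\mu)=\mathbb EW_\mu(g)_+$.

**Lemma A.2.** *If $\mu\le\mu'$, then $a(\mu)\le a(\mu')$. Also, $a(\mu)$ does not increase when each $v$ is replaced by $h(v)v$, where $h$ is even with values in $[0,1]$.*

**Lemma A.3.** *We have $\gamma(W\le-a/2)\ge1/6$.*

**Lemma A.4.** *Suppose (S) holds. If $\mathbf M\succeq0$ and $\|\mathbf M\|_F\le1$, then $\int\min(v^\top\mathbf Mv,1)\,d\nu\le21a$.*

## Appendix B: Proof of main results

The lemmas stated in this appendix are proved in Appendix C.

### B.1 Proof of Theorem 3.1

Define the second difference
$$\Psi_x(u)=\tfrac12\{W(x+u)+W(x-u)\}-W(x)=\int(\cosh\langle v,u\rangle-1)\,\mathcal E(v,x)\,\nu(dv).$$
Under (S), it is nonnegative, even and convex in each of $x$ and $u$. Since $\cosh y\cosh z-1\ge(\cosh y-1)+(\cosh z-1)$, we have
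$$\tfrac12\{\Psi_x(u+w)+\Psi_x(u-w)\}\ge\Psi_x(u)+\Psi_x(w).\tag{B.1}$$
Bounding $W(x-u)$ below by the tangent plane at $x$ gives
$$W(x+u)\le W(x)+\langle\nabla W(x),u\rangle+2\Psi_x(u).\tag{B.2}$$

**Lemma B.1.** *Under (S), $\mathbb P(\Psi_g(u_s)\le\lambda a)\le C(\lambda/(sa))^{1/5}$ for all $\lambda\ge1$.*

**Lemma B.2.** *Suppose (S) holds and $\lambda\ge1$. Let $K$ be symmetric and convex. Let $F$ be a measurable function on $\mathbb R^k$ such that, on $K$, $F-W$ is convex and $F\le\lambda a$. Then*
$$P_s(K)^2\le\gamma(F<-\lambda a)+C(\lambda/(sa))^{1/5}.$$

We may assume $\delta=\lambda/(sa)\le1$. Apply Lemma B.2 to $F=W$ and $K=\{W\le\lambda a\}$, with $\lambda\delta^{-1/6}$ in place of $\lambda$. Since $\mathbb EW(g)_-=a$, both terms are at most $C\delta^{1/6}$. ∎

### B.2 Proof of Theorem 3.2

Write $T_s=\mathrm{TV}(P_s,P_0)$. Convolution contracts total variation, so $T_{i+j}\le T_i+T_j$. In particular $T_s\le sa$.

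**Step (i): symmetric laws.** Under (S), Theorem 3.1 with $\lambda=4$ gives $T_s\ge1/2$ whenever $sa\ge C_1$, for a universal $C_1$. If $sa<C_1$, take $N=\lceil C_1/(sa)\rceil$. Then $T_s\ge T_{Ns}/N\ge sa/(4C_1)$.

Now let $\nu$ be arbitrary. We may assume that $T_s$ is below a small universal constant, and must show that $sa\le CT_s$.

**Step (ii): $T_j\le CT_s$ for $j\le s$.** Let $\hat\nu$ be the characteristic function of $\nu$. For $|\xi|\le1$ we have $|\hat\nu(\xi)^s-1|\le2e^{1/2}T_s\le4T_s\le1/2$. On this ball, therefore, $\hat\nu^s=e^\zeta$ with $\zeta$ continuous, $\zeta(0)=0$, $\operatorname{Re}\zeta\le0$ and $|\zeta|\le8T_s$. Continuity forces $\hat\nu=e^{\zeta/s}$. Hence
$$|\hat\nu(\xi)^i-1|\le8T_s\,i/s\qquad(|\xi|\le1,\ 0\le i\le s).\tag{B.3}$$

Suppose $T_j>0$. Let $K$ be the convex set $\{dP_j/dP_0\le1\}$, and put $h(u)=\gamma(K-u)$. The function $\Phi^{-1}\circ h$ is concave by Lemma A.1(b), and 1-Lipschitz by the Neyman–Pearson lemma. So for each $u$ there is $\xi$ with $|\xi|\le1$ such that
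$$h(u+w)\le\Phi(z+\langle\xi,w\rangle)\quad\text{for all }w,\qquad\text{where }z=\Phi^{-1}(h(u)).$$
For all real $y$,
$$|\Phi(z+y)-\Phi(z)-\Phi'(z)\sin y|\le C\min(1,y^2)\le C\int_0^1(1-\cos ty)\,dt .$$
Together with (B.3), this gives $\mathbb Eh(u+u_{s-j})\le h(u)+CT_s$ for every fixed $u$. Thus $P_s(K)\le P_j(K)+CT_s$. It follows that $T_s\ge\gamma(K)-P_s(K)\ge T_j-CT_s$.

**Step (iii): the even part.** Let $\bar\nu$ be the law of $v_1$ times an independent random sign, and put $\bar a=a(\bar\nu)$. Given the signs, a sum of $s$ draws from $\bar\nu$ has the law of $u_j-u'_{s-j}$ for some $j$, where $u'$ is an independent copy of $u$. Adding it to $g$ moves $\gamma$ by at most $T_j+T_{s-j}\le CT_s$. Step (i) now gives $s\bar a\le CT_s$.

**Step (iv): the odd part.** Let $\mu_*$ minimize the coercive convex function $\mu\mapsto\mathbb E(\langle\mu,g\rangle-W(g))_+$. Let $K=\{W\le\langle\mu_*,\cdot\rangle\}$. The function $W$ is analytic and not affine, so $W-\langle\mu_*,\cdot\rangle$ vanishes only on a null set. Hence $\gamma(K)>0$, and the first order condition reads $\int_Kx\,d\gamma=0$.

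The log-concave function $u\mapsto\gamma(K-u)$ therefore has zero gradient at $0$, and is maximal there. This gives
$$\int_KW(-x)\,d\gamma=\mathbb E\gamma(K+v_1)-\gamma(K)\le0.$$
Since $W(x)+W(-x)=2W_{\bar\nu}(x)$, we obtain
$$\mathbb E|W(g)-\langle\mu_*,g\rangle|=-2\int_KW\,d\gamma\le-4\int_KW_{\bar\nu}\,d\gamma\le4\bar a .$$
If $\mu_*\ne0$, integrate $W-\langle\mu_*,\cdot\rangle$ against $e^{\mathrm i\langle\xi,\cdot\rangle}$ with $\xi=\mu_*/|\mu_*|$. By (B.3),
$$|\mu_*|\le|\hat\nu(\xi)-1|+4e^{1/2}\bar a\le8T_s/s+7\bar a .$$
Finally $a=\frac12\mathbb E|W(g)|\le2\bar a+|\mu_*|/2\le CT_s/s$. ∎

### B.3 Proof of Theorem 3.3

It suffices to take $\epsilon<1/2$ and bound the loss of power by a universal multiple of $\epsilon$. In this proof, "constant" means a number depending only on $\alpha$ and $\epsilon$. The level is $\alpha$ because the choice between the two Monte Carlo tests is independent of the data.

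**Step (i): calibration.** Put $\alpha'=(1-\epsilon)\alpha$, so that $\pi_s(\alpha')\ge\pi_s(\alpha)-\epsilon$. For a statistic $T$, let $\psi_T$ be the test of exact size $\alpha'$ that rejects for large $T$, with ties broken at random.

When $\psi_T$ rejects, each null draw outranks the data with probability at most $\alpha'$. For a large constant $B\ge\epsilon^{-2}$, the Monte Carlo test then rejects with probability at least $1-\epsilon$. Choosing between the two tests by simulation costs at most $B^{-1/2}\le\epsilon$ in power.

So it suffices that $\psi_W$ or $\psi_{\hat L}$ has power at least $\pi_s(\alpha')-C\epsilon$. This is immediate for $s<s_*$. By Theorem 3.1, it also holds when $sa$ exceeds a constant $A$. From now on, $sa\le A$ and $s\ge s_*$, where $s_*$ is a large constant chosen last.

**Step (ii): separating the heavy effects.** Set $\eta=\epsilon/84^2$.

**Lemma B.3.** *There is $\kappa=\kappa(A,\eta)$ such that $\|\mathbf C\|_F\le\kappa$ and $s\nu(S^c)\le\kappa$.*

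Let $v'_i$ be i.i.d. with law $\nu'$, independent of $(g,w,R)$. Put
$$y_i=g+w+v'_1+\dots+v'_i,$$
and let $P'$ be the law of $y_s$.

Given $(w,R)$, the vector $x_s$ contains $s-R$ independent draws from $\nu(\cdot\mid S)$. The vector $y_s$ contains $s-R'$ such draws, where $R'$ is an independent copy of $R$. By Lemma A.2, each extra draw changes the law by at most $a/\nu(S)\le2A/s$. Hence
$$\mathrm{TV}(P',P_s)\le4\kappa A/s\le\epsilon.\tag{B.4}$$

**Step (iii): what the weights estimate.** Let $K$ be the set on which line 4 of Algorithm 1 does not return $\infty$. We have $\ell\le L'-1$, $a(\nu')\le a$ and $\mathbb EG(g)\le1$. Therefore
$$\gamma(K^c)\le A/b+1/b+2\kappa^2/b^2\le\epsilon\alpha'$$
for a large constant $b\ge1$. Define the event
$$\mathcal G=\Big\{R\le R_0,\ \ w^\top\mathbf Cw\le M_0,\ \ G(y_0)\le e^{b'},\ \ \max_{1\le i\le s}\ell(y_i)\le b'/s\Big\}.$$
The function $G\phi$ is the density of $y_0$ restricted to the first two conditions. Moreover,
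$$\phi(z)L'(z)Q_z(dv)=\phi(z-v)\,\nu'(dv).$$
Applying this identity $s$ times shows that $\phi(x)\,\mathbb E[\Pi\mid z_0=x]$ is the density of $y_s$ restricted to $\mathcal G$. Since $0\le\Pi\le e^{2b'}$,
$$\Delta:=\mathbb E_{\mathbf H_0}\Big[\Big|\hat L-\frac{dP'}{d\gamma}\Big|\mathbb 1_K\Big]\le\mathbb P(y_s\in K,\ \mathcal G^c)+e^{2b'}N^{-1/2}.\tag{B.5}$$

**Step (iv): the four conditions in $\mathcal G$.** With $R_0=\lceil\kappa/\epsilon\rceil$, Markov's inequality gives $\mathbb P(R>R_0)\le\epsilon$.

For the second condition, let $u'=y_s-y_0$. This vector is centered, has covariance $\mathbf C$, and is independent of $(g,w)$. Dropping the nonnegative term $u'^\top\mathbf Cu'$ gives
$$y_s^\top\mathbf Cy_s-\operatorname{tr}\mathbf C\ge w^\top\mathbf Cw+2w^\top\mathbf C(g+u')+(g^\top\mathbf Cg-\operatorname{tr}\mathbf C)+2g^\top\mathbf Cu'.$$
Given $w$, the last three terms are centered. Their variances are at most $4\kappa(1+\kappa)w^\top\mathbf Cw$, $2\kappa^2$ and $4\kappa^3$. By Chebyshev's inequality, $\mathbb P(y_s\in K,\ w^\top\mathbf Cw>M_0)\le\epsilon$ for a large constant $M_0$.

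For the third condition, note that $\log G$ is convex. Its gradient is an average of vectors $w$ with $w^\top\mathbf Cw\le M_0$. Thus $\log G(y_s)-\log G(y_0)$ is bounded below by a conditionally centered variable with variance at most $M_0$. If $b'\ge\log b+\sqrt{M_0/\epsilon}$, then $\mathbb P(y_s\in K,\ G(y_0)>e^{b'})\le\epsilon$.

The fourth condition is covered by the next lemma, which says that high values of $\ell$ persist.

**Lemma B.4.** *There is a constant $A_2$ such that, if $b'\ge\max(2b,A_2\sqrt{\log s})$, then*
$$\mathbb P\Big(\ell(y_s)\le b/s,\ \max_{1\le i\le s}\ell(y_i)>b'/s\Big)\le2\epsilon .$$

Take the smallest $b'$ that meets both requirements, and $N=\lceil e^{4b'}/\epsilon^2\rceil$. Then (B.5) gives $\Delta\le6\epsilon$.

**Step (v): conclusion.** The test $\psi=\psi_{\hat L}$ rejects on $K^c$. It spends the remaining size, at least $(1-\epsilon)\alpha'$, on the largest values of $\hat L$ in $K$. So every level $\alpha'$ test $\psi^*$ satisfies
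$$\mathbb E_{\mathbf H_0}[\psi\hat L\mathbb 1_K]\ge(1-\epsilon)\,\mathbb E_{\mathbf H_0}[\psi^*\hat L\mathbb 1_K].$$
It follows that $\mathbb E_{P'}\psi\ge\mathbb E_{P'}\psi^*-\epsilon-2\Delta$. By (B.4), the power of $\psi$ is at least $\pi_s(\alpha')-15\epsilon$.

For the running time, line 1 makes at most $m$ deletions, and $G$ has at most $(m+1)^{R_0}$ terms. Each path takes $O(kms)$ operations and one evaluation of $G$, and $N=e^{O(\sqrt{\log s})}$. When $s<s_*$, the enumeration has at most $m^{s_*}$ terms. Each statistic is evaluated a constant number of times. ∎

### B.4 Proof of Theorem 3.4

Under $\mathbf H_0$, the vectors $Z_0,\dots,Z_B$ are exchangeable given $\hat D$, which proves (i). When $\Sigma$ is known, $Y=D^{-1/2}Z_0$ is sufficient, so (iii) follows from Theorem 3.2. We now prove (ii), writing $Y=U^\top x$.

**Step (i): $W$ is a positive combination of power sums.** Let $m_r=(2r-1)!!$. Expanding $\cosh$ gives $W=\sum_{r\ge1}c_rV_r$, where
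$$c_r=\mathbb E\frac{e^{-\theta^2/2}(\theta^2/2)^r}{r!},\qquad V_r=\frac1q\sum_j\Big(\frac{Y_j^{2r}}{m_r}-1\Big).$$

We condition on $\hat D$, on the event $\max_j|\hat D_{jj}/D_{jj}-1|\le1/(2r_0)$. By the chi-square tail bound, this event fails with probability at most $2qe^{-B/(32r_0^2)}$. On the event, $w_{jr}=(D_{jj}/\hat D_{jj})^r$ lies in $[1/2,2]$ for $r\le r_0$. The statistic $T_{2r}^0$ is an increasing function of
$$\tilde V_r=\frac1q\sum_jw_{jr}\Big(\frac{Y_j^{2r}}{m_r}-1\Big).$$

**Step (ii): the terms do not cancel.** Let $K$ be symmetric and convex, and put $f_j(y)=\mathbb P(g\notin K\mid\langle b_j,g\rangle=y)$. By Lemma A.1(a), $f_j$ is even and nondecreasing in $|y|$. If $\chi_l$ denotes a chi variable with $l$ degrees of freedom, then
$$\int_{K^c}(Y_j^{2r}/m_r-1)\,d\gamma=\mathbb Ef_j(\chi_{2r+1})-\mathbb Ef_j(\chi_1).$$
This quantity is nonnegative and nondecreasing in $r$.

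For a centered even convex function $F$, the number $\mathbb EF(g)_+$ is the maximum of $\int_{K^c}F\,d\gamma$ over such $K$. Put $\sigma_r=\mathbb EV_r(g)_+$ and $\tilde\sigma_r=\mathbb E\tilde V_r(g)_+$. We conclude that
$$c_r\sigma_r\le a,\qquad\sigma_1\le\sigma_r,\qquad\tilde\sigma_r\le2\sigma_r,\tag{B.6}$$
the last for $r\le r_0$. In particular, $c_*=\sup_{r>r_0}c_r$ satisfies $c_*\sigma_1\le a$.

**Step (iii): some norm is large under $\mathbf H_1$.** Let $M^2=16\log(2q)$ and $\Lambda\ge1$. Define
$$K=\{\|Y\|_\infty\le M,\ \tilde V_r\le\Lambda\tilde\sigma_r\text{ for all }r\le r_0\},\qquad F=2c_*\tilde V_1+2\sum_{r\le r_0}c_r\tilde V_r .$$
We have $m_l\ge(l/e)^l$ and $r_0\ge2eM^2$. For $|y|\le M$, therefore,
$$\frac{d^2}{dy^2}\sum_{r>r_0}c_r\frac{y^{2r}}{m_r}\le2c_*\sum_{l\ge r_0}(l+1)2^{-l}\le2c_* .$$
Since $2w_{jr}\ge1$, the function $F-W$ is convex on $K$.

By (B.6), $\mathbb EF(g)_-=\mathbb EF(g)_+\le4(r_0+1)a$, and $F\le4(r_0+1)\Lambda a$ on $K$. Lemma B.2 gives
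$$P_s(K)^2\le\Lambda^{-1}+C\big(r_0\Lambda/(sa)\big)^{1/5}.\tag{B.7}$$

**Step (iv): a large norm leads to rejection.** Fix $x\notin K$. If $\tilde V_r(x)>\Lambda\tilde\sigma_r$, then each contrast has $T^i_{2r}\ge T^0_{2r}$ with probability at most $1/\Lambda$. If $\|Y\|_\infty>M$, then $T^i_\infty\ge T^0_\infty$ forces $\|D^{-1/2}Z_i\|_\infty\ge M/2$. This has probability at most $2qe^{-M^2/8}\le1/q$.

For each $p$ and $y$, at most $y(B+1)$ indices satisfy $\hat P_p^i\le y$. Hence $\hat P_{\rm ad}\le(r_0+1)T^0_{\rm ad}$. By Markov's inequality, the conditional probability of acceptance is at most
$$(r_0+1)\,\alpha^{-1}(B^{-1}+\Lambda^{-1}+q^{-1}).\tag{B.8}$$
Take $\Lambda=100(r_0+1)/(\alpha\epsilon^2)$, and then take $C_0$ large. The square root of (B.7), the bound (B.8) and the failure probability in Step (i) then sum to less than $\epsilon$. ∎

### B.5 Proof of Proposition 4.1

(i) Work under $\mathbf H_0$. Let $F_j=e^{-t^2/2}\cosh(tY_j)$, so that $qa=\mathbb E(\sum_jF_j-q)_+$. We replace $F_1,F_2,\dots$ in turn by independent copies.

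At step $j$, condition on the copies already inserted, and let $V$ be the sum of the other terms minus $q$. Then $V$ is an even convex function of $g$, and
$$(F_j+V)_+=\int\mathbb 1\{F_j>y\}\,\mathbb 1\{V>-y\}\,dy .$$
By Lemma A.1(a), $\mathbb P(V>-y\mid Y_j)$ is nondecreasing in $|Y_j|$, and so is $F_j$. The two events are therefore positively correlated. Hence the replacement cannot increase the expectation.

(ii) Write $Y=\sqrt\rho\,Y^0+\sqrt{1-\rho}\,Z$, with $Y^0\sim N(0,\Gamma_0)$ and $Z\sim N(0,I_q)$ independent. Then $\mathbb E[L\mid Y^0]$ is the single-effect likelihood ratio for $(\Gamma_0,\sqrt\rho\,t)$. Jensen's inequality gives the lower bound.

Given $Y^0$, the coordinates are independent. Split $\cosh$ into its two exponentials and truncate each at $\pm Y_j\le\tau=\sqrt{2\log q}$. This gives
$$\mathbb E\big|L-\mathbb E[L\mid Y^0]\big|\le2\Phi(t-\tau)+\{q^{-1}e^{t^2}\Phi(\tau-2t)\}^{1/2}\le3q^{-\vartheta(r)},$$
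where we used $\Phi(-y)\le e^{-y^2/2}$ for $y\ge0$. Since $a=\frac12\mathbb E|L-1|$, the upper bound follows. ∎

## Appendix C: Proof of lemmas in Appendix B

### C.1 Proof of Lemma B.1

Write $\mathbb P(\Psi_g(u_s)\le\lambda a)=24\delta$, and assume $\delta>0$. Put
$$N_1=72\lceil64/\delta+8\rceil^2,\qquad N_2=\lceil1024\lambda\rceil,\qquad N_3=\lceil3/\delta^2\rceil,$$
$$j_0=\lceil4a^{-1}\log(4/\delta)\rceil,\qquad j_1=N_1j_0,\qquad j_2=N_2j_1 .$$
Since $N_3j_2\le C\lambda\delta^{-5}/a$, it suffices to show that $s<N_3j_2$. Suppose instead that $s\ge N_3j_2$.

**Step (i): the walk leaves $K_1=\{W\le-a/4\}$.** Let $p_0=\phi$ and $p_i=\mathbb 1_{K_1}(\nu*p_{i-1})$. Then $p_i$ is the density of $x_i$ restricted to the event that $x_1,\dots,x_i\in K_1$. Because $\nu*\phi=L\phi$, induction gives $p_i\le(1-a/4)^i\phi$. Thus
$$\mathbb P(x_1,\dots,x_{j_0}\in K_1)\le\delta/4.\tag{C.1}$$
The remaining steps contradict this bound.

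**Step (ii): a set of starting points.** Let $K_0=\{W\le-a/2\}$. Conditionally on $u_s$, apply Lemma A.1(c) and Lemma A.3. This gives $\mathbb P(g\in K_0,\ \Psi_g(u_s)\le\lambda a)\ge4\delta$. So the points $x\in K_0$ with
$$\mathbb P(\Psi_x(u_s)\le\lambda a)\ge2\delta\tag{C.2}$$
have $\gamma$-measure at least $2\delta$.

By Lemma A.1(a) and Markov's inequality, $\mathbb P(W(g+u)\le-8a/\delta)\le\delta/8$ for every fixed $u$. Hence all $x$ outside a set of measure at most $\delta$ satisfy
$$\mathbb P\big(\min\{W(x+u_{j_1}),W(x-u_{j_1})\}\le-8a/\delta\big)\le1/4.\tag{C.3}$$
The set $E$ of points in $K_0$ satisfying (C.2) and (C.3) therefore has $\gamma(E)\ge\delta$. Fix $x\in E$ and write $\Psi=\Psi_x$.

**Step (iii): the curvature is small.** Split $u_s$ into $N_3$ blocks of length $j_2$ and a remainder. Kanter's inequality and (C.2) give $\mathbb P(\Psi(u_{j_2})>\lambda a)\le1/4$. By Lévy's inequality, with probability at least $1/2$ we have $\Psi(u_i)\le\lambda a$ for all $i\le j_2$.

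Let $\tilde\Psi$ equal $\Psi$ on $\{\Psi\le\lambda a\}$, and $4\lambda a$ elsewhere. If $\Psi(u)\le\lambda a$, then for every $w$,
$$\tfrac12\{\tilde\Psi(u+w)+\tilde\Psi(u-w)\}\ge\tilde\Psi(u)+\min(\Psi(w),\lambda a).$$
Indeed, this follows from (B.1) when both points $u\pm w$ lie in $\{\Psi\le\lambda a\}$. Otherwise the left side is at least $2\lambda a$.

Apply this inequality to the walk $u_{lj_1}$, $0\le l\le N_2$, stopped when it leaves $\{\Psi\le\lambda a\}$. Each step is taken with probability at least $1/2$, so
$$4\lambda a\ge\tfrac12N_2\,\mathbb E\min(\Psi(u_{j_1}),\lambda a).$$
Thus $\mathbb P(\Psi(u_{j_1})>a/16)\le1/8$. Lévy's inequality gives
$$\mathbb P\Big(\max_{i\le j_1}\Psi(u_i)>a/16\Big)\le1/4.\tag{C.4}$$

**Step (iv): the linear term is small.** Let $S_i=\langle\nabla W(x),u_i\rangle$. Combining (B.2), (C.3), (C.4) and $W(x)\le0$, we get $|S_{j_1}|\le(8/\delta+1)a$ with probability at least $1/2$.

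Cover this range by $\lceil64/\delta+8\rceil$ intervals of radius $a/8$. Kanter's inequality, with $N_1$ blocks of length $j_0$, then gives $\mathbb P(|S_{j_0}|>a/8)\le1/8$. Hence
$$\mathbb P\Big(\max_{i\le j_0}|S_i|>a/8\Big)\le1/4.\tag{C.5}$$

By (B.2), (C.4) and (C.5), with probability at least $1/2$,
$$W(x+u_i)\le-a/2+a/8+a/8=-a/4\qquad\text{for all }i\le j_0 .$$
Integrating over $E$ shows that the probability in (C.1) is at least $\delta/2$, a contradiction. ∎

### C.2 Proof of Lemma B.2

Let $\varepsilon,\varepsilon'$ be independent uniform sign vectors. By (S) and the Cauchy–Schwarz inequality,
$$P_s(K)^2\le\mathbb P\Big(g+\sum_i\varepsilon_iv_i\in K,\ \ g+\sum_i\varepsilon_i'v_i\in K\Big).$$
Let $I=\{i:\varepsilon_i\ne\varepsilon_i'\}$ and $w=\sum_{i\in I}\varepsilon_iv_i$. The event says that $g+\sum_{i\notin I}\varepsilon_iv_i$ lies in the symmetric convex set $(K-w)\cap(K+w)$. By Lemma A.1(a), its probability is at most $\mathbb P(g+w\in K,\ g-w\in K)$.

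On the latter event, convexity of $F-W$ on $K$ gives $\Psi_g(w)\le\lambda a-F(g)$. So either $F(g)<-\lambda a$ or $\Psi_g(w)\le2\lambda a$.

Given $I$, the vector $w$ is independent of $g$ and has the law of $u_{|I|}$. When $|I|\ge s/4$, apply Lemma B.1. The remaining case has probability at most $e^{-s/8}\le C(\lambda/(sa))^{1/5}$. ∎

### C.3 Proof of Lemma B.3

Let $h$ range over functions from the atoms to $[0,1]$, and let $\mathbf M$ range over the matrices in Lemma A.4. By the minimax theorem,
$$\min_h\Big\{\Big\|\int h\,vv^\top d\nu\Big\|_F+\int(1-h)\,d\nu\Big\}=\max_{\mathbf M}\int\min(v^\top\mathbf Mv,1)\,d\nu\le21a .$$
For a minimizer $h$, the set $S_1=\{h\ge1/2\}$ satisfies $\|\mathbf C_{S_1}\|_F\le\kappa_1$ and $s\nu(S_1^c)\le\kappa_1$, where $\kappa_1=42A$.

Suppose a set $S$ has $v^\top\mathbf C_Sv\le d$ for all $v\in S$. Then
$$\|\mathbf C_{S\setminus S_1}\|_F^2\le\operatorname{tr}(\mathbf C_{S\setminus S_1}\mathbf C_S)\le\kappa_1d,\qquad\text{so}\qquad\|\mathbf C_S\|_F\le\kappa_1+\sqrt{\kappa_1d}.\tag{C.6}$$
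With $d=\eta$, this bounds $\|\mathbf C\|_F$.

The values $v^\top\mathbf C_Sv$ can only decrease as atoms are deleted. For $j\ge0$, let phase $j$ consist of the deletions made while their maximum lies in $(2^j\eta,2^{j+1}\eta]$. Let $S$ be the set at the start of this phase. Every atom deleted in the phase has $v^\top\mathbf C_Sv>2^j\eta$. By (C.6), the $s\nu$-mass deleted from $S_1$ in the phase is at most
$$\frac{\operatorname{tr}(\mathbf C_{S_1}\mathbf C_S)}{2^j\eta}\le\frac{\kappa_1\big(\kappa_1+\sqrt{\kappa_12^{j+1}\eta}\big)}{2^j\eta}.$$
This is summable in $j$. The mass deleted outside $S_1$ is at most $\kappa_1$. ∎

### C.4 Proof of Lemma B.4

Let $h(v)=v^\top\mathbf Cv/\eta$, which lies in $[0,1]$ on the support of $\nu'$. Put
$$L^\circ=\int(1-h(v))\,\mathcal E(v,\cdot)\,\nu'(dv)\le L'.$$

**Step (i): a lower tail bound.** We have $\int h\,d\nu'\le\kappa^2/(\eta s)$. Lemma A.2 therefore gives $\mathbb E|L^\circ(g)-1|\le A_1/s$, with $A_1=2A+\kappa^2/\eta$. For $s\ge8A_1$, Markov's inequality yields
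$$\gamma(\log L^\circ\le2A_1/s)\ge1/2,\qquad\gamma(\log L^\circ\le-8A_1/s)\le1/4 .$$
The function $\log L^\circ$ is convex, and $\Phi^{-1}(1/4)<-2/3$. As in [16], Lemma A.1(b) now gives
$$\gamma(\log L^\circ\le-10A_1y/s)\le\Phi(-2y/3)\qquad(y\ge1).$$
Put $\Lambda=30A_1\sqrt{\log(11s/\epsilon)}$. The symmetric convex set $\mathcal Z=\{\log L^\circ\le-\Lambda/s\}$ then has $\gamma(\mathcal Z)\le\epsilon/(11s)$. Choose $A_2$ so that $\Lambda\le A_2\sqrt{\log s}$ for all $s\ge2$.

**Step (ii): the gradient is small along the path.** Let $\zeta\sim N(0,\mathbf C/\eta)$ be independent of everything else. By Jensen's inequality and $e^{h/2}\le1+h$,
$$\mathbb E\ell(z+\zeta)-\ell(z)\le\log\int e^{h/2}\,dQ_z\le\int h\,dQ_z=1-\frac{L^\circ(z)}{L'(z)}\le\ell(z)-\log L^\circ(z).$$
Write $d(z)=\ell(z)+\Lambda/s$. For $z\notin\mathcal Z$ we have $d(z)>0$, and the nonnegative remainder $\ell(z+\zeta)-\ell(z)-\langle\nabla\ell(z),\zeta\rangle$ has mean at most $d(z)$.

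Call $z$ *steep* if $|\mathbf C^{1/2}\nabla\ell(z)|\ge21\sqrt\eta\,d(z)$. Suppose $z\notin\mathcal Z$ is steep. With probability at least $\Phi(-1)-1/20>1/10$, the linear term is at most $-21d(z)$ and the remainder is at most $20d(z)$. In that case $\ell(z+\zeta)\le-\Lambda/s$, so $z+\zeta\in\mathcal Z$. By Lemma A.1(a),
$$\mathbb P(y_i\text{ is steep})\le\mathbb P(y_i\in\mathcal Z)+10\,\mathbb P(y_i+\zeta\in\mathcal Z)\le11\gamma(\mathcal Z)\le\epsilon/s .$$
So, with probability at least $1-\epsilon$, none of $y_1,\dots,y_s$ is steep.

**Step (iii): the path does not return.** Let $\tau$ be the first $i\ge1$ with $\ell(y_i)>b'/s$. Suppose $\tau\le s$ and $y_\tau$ is not steep. Since $b'\ge\Lambda$,
$$|\mathbf C^{1/2}\nabla\ell(y_\tau)|\le42\sqrt\eta\,\ell(y_\tau).$$
By convexity and $b'\ge2b$, the event $\ell(y_s)\le b/s$ forces
$$\langle\nabla\ell(y_\tau),y_s-y_\tau\rangle\le-\ell(y_\tau)/2 .$$
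Given the path up to time $\tau$, the increment $y_s-y_\tau$ is centered with covariance at most $\mathbf C$. Chebyshev's inequality bounds the conditional probability by $84^2\eta=\epsilon$. ∎

## Appendix D: Proof of useful lemmas in Appendix A

### D.1 Proof of Lemma A.2

The set $\{W_\mu\le0\}$ is symmetric and convex. Taking the maximum over all symmetric convex $K$ therefore gives
$$a(\mu)=\max_K\int_{K^c}W_\mu\,d\gamma=\max_K\int\{\gamma(K)-\gamma(K-v)\}\,\mu(dv).$$
By Lemma A.1(a), the last integrand is nonnegative and nondecreasing along rays. ∎

### D.2 Proof of Lemma A.3

The function $f(z)=\gamma(W\le z)$ is log-concave, and $f(2a)\ge1/2$. Suppose $f(-a/2)<1/6$. Then $f(-a/2-y)\le\frac16\,3^{-2y/(5a)}$ for $y\ge0$. This gives the contradiction
$$a=\int_0^\infty f(-y)\,dy\le\frac a2+\frac{5a}{12\log3}<a.\qquad∎$$

### D.3 Proof of Lemma A.4

By Lemma A.2, we may shrink each $v$ with $v^\top\mathbf Mv>1$ until $v^\top\mathbf Mv=1$. Diagonalize $\mathbf M$, with eigenvalues $\lambda_l\in[0,1]$. For fixed $v$ with coordinates $v^{(l)}$,
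$$\mathbb Ee^{\mathrm i(g+v)^\top\mathbf M(g+v)/2}=\varphi\,e^{\zeta(v)},\qquad\zeta(v)=\sum_l\frac{\mathrm i\lambda_l(v^{(l)})^2}{2(1-\mathrm i\lambda_l)},$$
where $|\varphi|=\prod_l(1+\lambda_l^2)^{-1/4}\ge e^{-1/4}$.

We have $\operatorname{Re}\zeta\le0$, $\operatorname{Im}\zeta\ge v^\top\mathbf Mv/4$ and $|\zeta|\le v^\top\mathbf Mv/2$. Hence $|e^\zeta-1-\zeta|\le v^\top\mathbf Mv/8$, and so $\operatorname{Im}e^\zeta\ge v^\top\mathbf Mv/8$. Therefore
$$2a\ge|\varphi|\,\Big|\int(e^\zeta-1)\,d\nu\Big|\ge\frac{e^{-1/4}}8\int v^\top\mathbf Mv\,d\nu .$$
The claim follows because $16e^{1/4}<21$. ∎
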